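# Extremality for Gallager's Function $E_0$ of Binary-Input Classical-Quantum Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gallager's $E_0$ function under the uniform input distribution for binary-input channels with finite-dimensional quantum outputs. We prove a sharp upper bound on the Holevo information in terms of the Nussbaum–Szkoła distributions of the two output states. Free-fermion channels attain it. At every capacity between zero and one bit, the bound gives the infimum of $E_0(\rho)$ for $\rho=1$ (the cutoff rate) and $\rho=2$ through a convex program over probability measures on $[0,1]$. No finite-dimensional channel attains these infima. At half a bit, the optimizer for $\rho=1$ is the arcsine law, and the infimum is $\ln\frac{2\pi}{\pi+2}$. We also find the maximum of $E_0(\rho)$ for every $\rho>0$, and show that the erasure channel attains it exactly when $\rho\le\rho_0\approx3.72$. By duality, the result for $\rho=1$ solves the channel optimization problem of Alrabiah and Guruswami. The infimum for other values of $\rho$ remains open.

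## I. Introduction

Channels of equal capacity can differ widely in how fast their error probability decays with the blocklength. Gallager's function $E_0(\rho,W)$ governs this decay through the random coding and sphere-packing exponents [1]. Its value at $\rho=1$ is the cutoff rate.

For classical binary-input channels under the uniform input, the extreme cases are known. Guillén i Fàbregas, Land and Martinez [2] showed that, at a given capacity, the binary symmetric channel (BSC) has the smallest $E_0(\rho)$ for $\rho>0$, and the binary erasure channel (BEC) the largest. Alsan [3] extended the comparison to curves passing through a prescribed point. Her proof represents the channel by a random variable on $[0,1]$, in whose law both the capacity and $e^{-E_0}$ are linear.

The same function determines the reliability of classical-quantum channels above the critical rate [4]–[6]. The extremal question is therefore just as natural there, but the classical argument fails, since noncommuting outputs are not a mixture of BSCs. Hirche and Reeb [7] found that pure-state channels compete with the BSC in a related problem on information combining. Alrabiah and Guruswami [8] derived bounds on binary codes from an optimization over channels that is dual to minimizing the cutoff rate. They improved on both the BSC and the pure-state channel, and left the optimum over all dimensions open.

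In this paper, we find the substitute for the classical representation. The Nussbaum–Szkoła construction [9] attaches to a channel $W$ a probability measure $\nu_W$ on $[0,1]$. This measure determines $E_0(1,W)$ and $E_0(2,W)$, but not the capacity $I(W)$. For finite-dimensional channels under the uniform input, we prove

$$
\int_0^1 \mathbb E\Big[\ln\frac1{1-u^2Z^2}\Big]\frac{du}{2u^2}\;\le\; I(W)\;\le\;\int_0^1\ln\mathbb E\Big[\frac1{1-u^2Z^2}\Big]\frac{du}{2u^2},\qquad Z\sim\nu_W .
$$

The left side is the classical formula, and that inequality follows from work of Audenaert [10]. The right inequality is our main result. It is attained for every finitely supported law. It identifies the least reliable channels at $\rho=1,2$ as limits of free-fermion channels of growing dimension. We also identify the most reliable channels for every $\rho>0$, by combining channel duality [11] with a comparison of divergences due to Liu, Hirche and Cheng [12].

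The proof of the main inequality integrates along a path of added noise, as in Stam's argument and its quantum version [13], [14]. It uses the quadratic forms that underlie monotone quantum metrics [15]. Extremality of Gaussian states at a fixed covariance matrix is a familiar theme [16]. Here the quantity held fixed is $\nu_W$.

Section II collects definitions and describes the channels that turn out to be extremal. Section III states the results, gives the convexity lemmas and the proofs, and treats the pretty good measurement. Section IV concludes.

## II. Preliminaries

### A. Definition of the Error Exponents and $E_0$

A *channel* is a pair $W=(W_0,W_1)$ of density operators on a finite-dimensional Hilbert space. The input is always uniform. We write $S(A)=-\operatorname{Tr}A\ln A$, and $h$ for the binary entropy in nats.

**Definition 1.** The capacity under the uniform input and Gallager's function are

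$$
I(W)=S\Big(\frac{W_0+W_1}2\Big)-\frac{S(W_0)+S(W_1)}2,
$$

$$
E_0(\rho,W)=-\ln\operatorname{Tr}\Big(\tfrac12W_0^{\frac1{1+\rho}}+\tfrac12W_1^{\frac1{1+\rho}}\Big)^{1+\rho},\qquad\rho\ge0 .
$$

The exponents $E_r(R,W)$ and $E_{sp}(R,W)$ are the suprema of $E_0(\rho,W)-\rho R$ over $\rho\in[0,1]$ and over $\rho\ge0$, respectively.

The function $E_0$ is concave in $\rho\ge0$ [17]. We call $W$ *symmetric* if $W_1=UW_0U$ for a Hermitian unitary $U$. The uniform input is then optimal, and by [4]–[6] the reliability function satisfies

$$
E_r(R,W)\le E(R,W)\le E_{sp}(R',W)\qquad\text{for all }0<R'<R. \tag{1}
$$

A *mixture* of channels $W^{(k)}$ with probabilities $w_k$ has outputs $\bigoplus_k w_kW^{(k)}_x$. Both $I$ and $e^{-E_0}$ are affine under mixtures. The equal mixture of $(W_0,W_1)$ and $(W_1,W_0)$ is symmetric and has the same $I$ and $E_0$ as $W$. We call it the *symmetrization* of $W$.

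### B. Description of $E_0$ by Rényi Entropies

For $p>1$, let $Q_p(A\|B)=\operatorname{Tr}\big(B^{\frac{1-p}{2p}}AB^{\frac{1-p}{2p}}\big)^p$, with inverses taken on the support. The following form of the duality in [11] expresses $E_0$ through a sandwiched conditional Rényi entropy.

**Lemma 1.** Let $\tau$ be a density operator, $P$ an orthogonal projection, $U=2P-1$ and $W=(\tau,U\tau U)$. Put $\omega_0=\tau^{1/2}P\tau^{1/2}$ and $\omega_1=\tau-\omega_0$. Then, for $\rho>0$,

$$
I(W)=S(\omega_0)+S(\omega_1)-S(\tau),\qquad e^{-E_0(\rho,W)}=\sum_{x=0,1}Q_{1+\rho}(\omega_x\|\tau).
$$

After padding with zeros, every pair of positive semidefinite operators of total trace one arises as such a pair $(\omega_0,\omega_1)$.

*Proof.* For $X\ge0$ we have $\frac12(X+UXU)=PXP+(1-P)X(1-P)$. The operators $PXP$ and $X^{1/2}PX^{1/2}$ have the same nonzero eigenvalues, and likewise for $1-P$. Taking $X=\tau$ and $X=\tau^{1/(1+\rho)}$ gives the two identities. For the last claim, put $\tau=\omega_0+\omega_1$ and dilate $\tau^{-1/2}\omega_0\tau^{-1/2}$ to a projection. ∎

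### C. An Alternative Representation

Write $W_0=\sum_i a_i|e_i\rangle\langle e_i|$ and $W_1=\sum_j b_j|f_j\rangle\langle f_j|$ in orthonormal bases.

**Definition 2.** The *law* $\nu_W$ of $W$ is the probability measure on $[0,1]$ that puts mass $\frac{a_i+b_j}2|\langle e_i|f_j\rangle|^2$ at $\frac{|a_i-b_j|}{a_i+b_j}$, for each pair with $a_i+b_j>0$.

This is the law of Alsan's variable $Z$ for the classical channel formed by the Nussbaum–Szkoła distributions. It is finitely supported, affine under mixtures, and unchanged by symmetrization. As in [3], let

$$
g(\rho,z)=\Big(\tfrac12(1+z)^{\frac1{1+\rho}}+\tfrac12(1-z)^{\frac1{1+\rho}}\Big)^{1+\rho},\qquad L_\rho(\nu)=\int g(\rho,z)\,d\nu(z).
$$

For $\rho>0$, the function $g$ decreases strictly from $1$ to $2^{-\rho}$ on $[0,1]$. Also, $g(1,z)=\frac12(1+\sqrt{1-z^2})$.

**Fact 1.** For $\rho\in\{1,2\}$, $e^{-E_0(\rho,W)}=L_\rho(\nu_W)$.

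To see this, put $p=1+\rho$ and expand the square or the cube in Definition 1. By cyclicity, every term has the form $\operatorname{Tr}W_0^{k/p}W_1^{1-k/p}=\sum_{i,j}|\langle e_i|f_j\rangle|^2a_i^{k/p}b_j^{1-k/p}$. Summing the terms gives the claim.

For a probability measure $\nu$ on $[0,1]$, define

$$
G_\nu(u)=\int\frac{d\nu(z)}{1-u^2z^2},\qquad \Phi(\nu)=\int_0^1\ln G_\nu(u)\,\frac{du}{2u^2}. \tag{2}
$$

Term-by-term integration shows that $\Phi(\delta_z)=\psi(z)$, where $\psi(z)=\ln2-h(\frac{1+z}2)$.

**Fact 2.** The functional $\Phi$ is weakly continuous and strictly concave, with $\Phi(\delta_0)=0$ and $\Phi(\delta_1)=\ln2$.

Continuity follows from $1\le G_\nu(u)\le(1-u^2)^{-1}$ by dominated convergence. Concavity is strict because $G_\nu$ determines the even moments of $\nu$, and hence $\nu$.

### D. Facts about Three Families of Channels

*Classical channels.* A BSC with crossover probability $\frac{1-z}2$ has law $\delta_z$ and capacity $\psi(z)$. Mixtures of BSCs realize every finitely supported $\nu$, with capacity $\int\psi\,d\nu$. The BEC of capacity $C$ has

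$$
e^{-E_0(\rho,\mathrm{BEC})}=1-(1-2^{-\rho})\,C/\ln2. \tag{3}
$$

*Pure-state channels.* The channel with outputs $\sqrt\lambda\,|0\rangle\pm\sqrt{1-\lambda}\,|1\rangle$ has

$$
I=h(\lambda),\qquad e^{-E_0(\rho)}=\lambda^{1+\rho}+(1-\lambda)^{1+\rho}. \tag{4}
$$

The BEC is a mixture of the cases $\lambda=0$ and $\lambda=\frac12$.

*Free-fermion channels.* Let $\nu=\sum_{k=1}^Nw_k\delta_{z_k}$. On $N$ qubits, take the Jordan–Wigner operators

$$
c_k=\operatorname{diag}(1,-1)^{\otimes(k-1)}\otimes|0\rangle\langle1|\otimes1^{\otimes(N-k)} .
$$

They satisfy $c_kc_l+c_lc_k=0$ and $c_kc_l^*+c_l^*c_k=\delta_{kl}$. Put

$$
\tau=\bigotimes_{k=1}^N\operatorname{diag}\Big(\frac{1+z_k}2,\frac{1-z_k}2\Big),\qquad U=\sum_{k=1}^N\sqrt{w_k}\,(c_k+c_k^*). \tag{5}
$$

Then $U=U^*$ and $U^2=1$, so $F_\nu=(\tau,U\tau U)$ is a symmetric channel.

**Fact 3.** The law of $F_\nu$ is $\nu$.

Indeed, $U$ connects only basis strings that differ in one position $k$, with squared matrix element $w_k$. The two eigenvalues of $\tau$ are then in the ratio $(1+z_k):(1-z_k)$. Such pairs contribute total mass $w_k$ at $z_k$.

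## III. Extremality Results

The first theorem gives the exact range of capacities compatible with a given law.

**Theorem 1.** Every channel $W$ satisfies

$$
\int\psi\,d\nu_W\;\le\;I(W)\;\le\;\Phi(\nu_W). \tag{6}
$$

For every finitely supported $\nu$, we have $I(F_\nu)=\Phi(\nu)$. Every value between $\int\psi\,d\nu$ and $\Phi(\nu)$ is the capacity of a symmetric channel with law $\nu$.

Let $\rho_0\approx3.72$ be the unique positive root of $\rho(1+\rho)\ln2=2^\rho-1$.

**Theorem 2.** Fix $C\in(0,\ln2)$, and let $\mathcal W(C)$ be the class of channels with $I(W)=C$.

*(Part 1)* For $\rho\in\{1,2\}$,

$$
e_\rho(C):=\inf_{W\in\mathcal W(C)}E_0(\rho,W)=-\ln\max\{L_\rho(\nu):\Phi(\nu)\ge C\}. \tag{7}
$$

The maximizer $\nu_{\rho,C}$ is unique and has infinite support. The infimum is approached by channels $F_\nu\in\mathcal W(C)$ with $\nu\to\nu_{\rho,C}$ weakly. No channel in $\mathcal W(C)$ attains it.

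*(Part 2)* For $\rho=1$ and $C=\frac12\ln2$, the maximizer is the arcsine law $\frac2\pi(1-z^2)^{-1/2}dz$, and $e_1(C)=\ln\frac{2\pi}{\pi+2}$. Moreover, every channel satisfies

$$
I(W)+\frac\pi4\operatorname{Tr}W_0^{1/2}W_1^{1/2}\le\frac{1+\ln2}2, \tag{8}
$$

and the right side cannot be lowered.

*(Part 3)* For every $\rho>0$, the maximum of $E_0(\rho,W)$ over $\mathcal W(C)$ is $-\ln q_\rho(C)$. Here $q_\rho$ is the lower convex envelope of the curve

$$
\big(h(\lambda),\ \lambda^{1+\rho}+(1-\lambda)^{1+\rho}\big),\qquad 0\le\lambda\le\tfrac12 .
$$

A mixture of at most two pure-state channels attains the maximum. The BEC attains it if and only if $\rho\le\rho_0$.

**Remark 1.** Mixtures within $\mathcal W(C)$ interpolate $e^{-E_0}$ linearly. Hence, for $\rho\in\{1,2\}$, the set of values of $E_0(\rho,W)$ on $\mathcal W(C)$ is exactly the interval $\big(e_\rho(C),\,E_0(\rho,\mathrm{BEC})\big]$. In particular, the BSC is not extremal at any $C\in(0,\ln2)$.

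**Remark 2.** The restriction $\rho\in\{1,2\}$ enters only through Fact 1. At $\rho=3$, for instance, the expansion contains the term $\operatorname{Tr}(W_0^{1/4}W_1^{1/4})^2$, to which that argument does not apply.

In the next two corollaries, $C\in(0,\ln2)$ and the BEC has capacity $C$.

**Corollary 1.** For all $R\ge0$, the BEC maximizes $E_r(R,W)$ over $\mathcal W(C)$. Let $R_1=\ln\big(L_1(\nu_{1,C})/L_2(\nu_{1,C})\big)$. Then $R_1>0$, and

$$
\inf_{W\in\mathcal W(C)}E_r(R,W)=e_1(C)-R\qquad\text{for }0\le R<R_1 .
$$

*Proof.* The first claim follows from Part 3, since $\rho_0>1$. We have $R_1>0$ because $g(2,z)<g(1,z)$ for $z>0$. The choice $\rho=1$ gives $E_r(R,W)\ge e_1(C)-R$.

Along the approximating channels of Part 1, $E_0(2)-E_0(1)\to R_1$ by Fact 1. By concavity, the slope of $E_0$ on $[0,1]$ eventually exceeds any fixed $R<R_1$. The maximum defining $E_r$ is then attained at $\rho=1$. ∎

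**Corollary 2.** Let $W$ range over the symmetric channels in $\mathcal W(C)$. The reliability function has the following properties.

1. $E(R,W)\ge e_1(C)-R$ for all $W$ and $R>0$, and no larger constant can replace $e_1(C)$.
2. $\inf_W E(0^+,W)=-\frac12\ln\big(2e^{-e_1(C)}-1\big)$.
3. $E(R,W)\le E(R,\mathrm{BEC})$ for every $R$ strictly between the critical rate of the BEC and $C$.

*Proof.* The inequality in 1) follows from (1). For its sharpness, put $R'=E_0'(1,W)$, which is at least $E_0(2,W)-E_0(1,W)>0$. Concavity gives $E_{sp}(R',W)=E_0(1,W)-R'$. Letting $R\downarrow R'$ in (1) shows that $\inf_R[E(R,W)+R]\le E_0(1,W)$. Now apply Part 1.

For 2), put $B=\operatorname{Tr}W_0^{1/2}W_1^{1/2}=2e^{-E_0(1,W)}-1$. Holevo's expurgated bound [18] gives $E(0^+,W)\ge-\frac12\ln B$. Conversely, by Plotkin's bound a code of positive rate contains two words at distance at most $(\frac12+o(1))n$. By symmetry, the Chernoff exponent of $(W_0,W_1)$ is $-\ln B$. The lower bound of [9] on the error in testing these two words gives $E(0^+,W)\le-\frac12\ln B$. Apply Part 1 again.

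For 3), let $\epsilon$ be the erasure probability and $s=\epsilon/(1+\epsilon)\in(0,\frac12)$. The critical rate of the BEC is $R_c=(1-2s)\ln2$, and

$$
3R_c-E_0(3,\mathrm{BEC})=\ln\frac{1+6s}{1-s}-6s\ln2 .
$$

The right side vanishes at $s=0$ and $s=\frac12$. Its derivative is convex, positive at $0$ and negative at $\frac12$. It is therefore nonnegative.

By Part 3 and concavity, $E_0(\rho,W)\le E_0(\rho,\mathrm{BEC})$ for $\rho\le3$, and $E_0(\rho,W)\le\rho R_c$ for $\rho\ge3$. Hence $E_{sp}(R',W)\le E_{sp}(R',\mathrm{BEC})$ for $R'\ge R_c$. Let $R'\uparrow R$ in (1), and use that sphere packing is tight for the BEC above $R_c$. ∎

### A. Convexity Lemmas

The proofs rest on three lemmas. The first, proved in Appendix I, controls the law of a channel when a BSC is placed at its input.

**Lemma 2.** Let $W$ be symmetric with positive definite outputs. Put $\sigma=\frac12(W_0+W_1)$ and $\Delta=\frac12(W_0-W_1)$. For $\theta\in[-1,1]$, let $W^\theta=(\sigma+\theta\Delta,\sigma-\theta\Delta)$ and $G_\theta=G_{\nu_{W^\theta}}$. Then

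$$
1-\frac1{G_\theta(u)}\le\theta^2\Big(1-\frac1{G_1(u)}\Big),\qquad0<u<1. \tag{9}
$$

Equality holds for all $\theta$ and $u$ if $W=F_\nu$ with every $z_k<1$.

The second lemma is quoted from [12, Eqs. (10), (14), (15)]. It is stated there for normalized $A$, and extends by scaling. Its first identity is a form of Frenkel's formula [19]. We write $\{A\le B\}$ for the spectral projection of $B-A$ onto $[0,\infty)$.

**Lemma 3 ([12]).** Let $A\ge0$, and let $\tau$ be a positive definite density operator. Then $\gamma\mapsto\operatorname{Tr}\tau\{A\le\gamma\tau\}$ is the distribution function of a probability measure $\mu$ on $[0,\infty)$, and

$$
\operatorname{Tr}A(\ln A-\ln\tau)=\int\gamma\ln\gamma\,d\mu,\qquad Q_p(A\|\tau)\ge\int\gamma^p\,d\mu\quad(p>1).
$$

The third lemma is proved in Appendix II.

**Lemma 4.** For $\rho>0$, the inequality

$$
\lambda^{1+\rho}+(1-\lambda)^{1+\rho}\ge1-(1-2^{-\rho})\,h(\lambda)/\ln2
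$$

holds for all $\lambda\in[0,1]$ if and only if $\rho\le\rho_0$.

### B. Proofs of the Theorems

*Proof of Theorem 1.* By symmetrization, we may assume that $W$ is symmetric. We may also assume that its outputs are positive definite. Indeed, mixing both outputs with a small multiple of the identity keeps their eigenvectors, so $I(W)$ changes continuously and $\nu_W$ changes weakly continuously. Both bounds in (6) are continuous in $\nu_W$.

Write $A_\theta=\sigma+\theta\Delta$. Since $UA_\theta U=A_{-\theta}$, we have $I(W^\theta)=S(\sigma)-S(A_\theta)$. Using $\operatorname{Tr}\Delta=0$ and $U\Delta U=-\Delta$, we get, for $0<\theta\le1$,

$$
\frac{d}{d\theta}I(W^\theta)=\operatorname{Tr}\Delta\ln A_\theta=\frac1{4\theta}\operatorname{Tr}(A_\theta-A_{-\theta})(\ln A_\theta-\ln A_{-\theta}).
$$

In the eigenbases of $A_\theta$ and $A_{-\theta}$, the last trace is $\sum_{i,j}|\langle e_i|f_j\rangle|^2(a_i-b_j)\ln(a_i/b_j)$. With $z=|a-b|/(a+b)$,

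$$
(a-b)\ln\frac ab=\frac{a+b}2\cdot4z\operatorname{artanh}z,\qquad z\operatorname{artanh}z=\int_0^1\Big(\frac1{1-u^2z^2}-1\Big)\frac{du}{u^2}.
$$

As $I(W^0)=0$, Tonelli's theorem gives the identity

$$
I(W)=\int_0^1\int_0^1\big(G_\theta(u)-1\big)\,\frac{d\theta}\theta\,\frac{du}{u^2}. \tag{10}
$$

Fix $u$ and put $s=1-1/G_1(u)\in[0,1)$. Lemma 2 says that $G_\theta(u)-1\le\theta^2s/(1-\theta^2s)$. The inner integral in (10) is therefore at most

$$
\int_0^1\frac{\theta s}{1-\theta^2s}\,d\theta=-\frac12\ln(1-s)=\frac12\ln G_1(u).
$$

This proves the upper bound in (6). For $W=F_\nu$ with all $z_k<1$, every step is an equality. The case $z_k=1$ follows by continuity.

For the lower bound, we repeat Audenaert's argument [10]. Let $\varphi(x)=x\ln x$, so that

$$
\varphi(x)=\int_0^\infty\big(e^{-tx}-1+x(1-e^{-t})\big)\,\frac{dt}{t^2}.
$$

The Golden–Thompson inequality gives $\operatorname{Tr}e^{-t\sigma}\le\sum_{i,j}|\langle e_i|f_j\rangle|^2e^{-t(a_i+b_j)/2}$, now in the eigenbases of $W_0$ and $W_1$. For constant and linear functions, the corresponding relation is an equality. Hence

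$$
I(W)\ge\sum_{i,j}|\langle e_i|f_j\rangle|^2\Big[\frac{\varphi(a_i)+\varphi(b_j)}2-\varphi\Big(\frac{a_i+b_j}2\Big)\Big]=\int\psi\,d\nu_W .
$$

Finally, mixing $F_\nu$ with the classical symmetric channel of law $\nu$ gives every intermediate capacity. ∎

*Proof of Theorem 2.*

*Part 1.* By Fact 2, the set $\{\nu:\Phi(\nu)\ge C\}$ is nonempty, compact and convex, so $L_\rho$ has a maximizer $\nu^*$ on it. Any maximizer has $\Phi(\nu^*)=C$. Otherwise, mixing in a little of $\delta_0$ would increase $L_\rho$. Two distinct maximizers would have a maximizing midpoint with $\Phi>C$, so $\nu^*$ is unique.

If $W\in\mathcal W(C)$, Theorem 1 gives $\Phi(\nu_W)\ge C$. By Fact 1, $E_0(\rho,W)\ge-\ln L_\rho(\nu^*)$, with equality only if $\nu_W=\nu^*$.

To approach this value, choose finitely supported $\nu_n\to\nu^*$ and fix a small $\varepsilon>0$. Mixing $\nu^*$ with $\delta_0$ strictly lowers $\Phi$, and mixing it with $\delta_1$ strictly raises $\Phi$. Thus, for large $n$,

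$$
\Phi\big((1-\varepsilon)\nu_n+\varepsilon\delta_0\big)<C<\Phi\big((1-\varepsilon)\nu_n+\varepsilon\delta_1\big).
$$

Some measure $\nu$ on the segment between these two has $\Phi(\nu)=C$, and then $F_\nu\in\mathcal W(C)$. Letting $n\to\infty$ and $\varepsilon\to0$ proves (7).

It remains to show that $\nu^*$ has infinite support. The set of pairs dominated coordinatewise by some $(\Phi(\nu),L_\rho(\nu))$ is convex, and $(C,L_\rho(\nu^*))$ lies on its boundary. A supporting line there has nonnegative coefficients. Both are positive, since $L_\rho(\delta_0)>L_\rho(\nu^*)$ and $\Phi(\delta_1)>C$. So $\nu^*$ maximizes $\Phi+\kappa L_\rho$ for some $\kappa>0$.

Write $G=G_{\nu^*}$. Differentiating in the direction of $\delta_z$, which is justified by monotone convergence, gives

$$
V(z):=\int_0^1\Big(\frac1{(1-u^2z^2)G(u)}-1\Big)\frac{du}{2u^2}+\kappa\big(g(\rho,z)-L_\rho(\nu^*)\big)\le0
$$

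for all $z\in[0,1]$. Suppose that $\nu^*$ is finitely supported. Then $\int V\,d\nu^*=0$, so $V$ vanishes at every atom.

If $1$ is not an atom, then $G$ is bounded and $V(1)=+\infty$, a contradiction. If $1$ is an atom of mass $w$, then $V(1)=0$ and $(1-u^2)G(u)\ge w$. For $0<z<1$, this gives

$$
V(z)=V(z)-V(1)\ge-\frac{(1-z^2)\operatorname{artanh}z}{2wz}+\kappa\big(g(\rho,z)-g(\rho,1)\big).
$$

As $z\uparrow1$, the negative term is $O\big((1-z)\ln\frac1{1-z}\big)$. The positive term has exact order $(1-z)^{1/(1+\rho)}$. So $V(z)>0$ near $1$, again a contradiction. Since every $\nu_W$ is finitely supported, the infimum is not attained.

*Part 2.* The arcsine law has $G(u)=(1-u^2)^{-1/2}$. Thus its value of $\Phi$ is $\frac12\Phi(\delta_1)=\frac12\ln2$, and it has $\int\sqrt{1-z^2}\,d\nu=2/\pi$.

For an arbitrary $\nu$, apply $\ln x\le x-1$ to $x=\sqrt{1-u^2}\,G_\nu(u)$. We obtain

$$
\Phi(\nu)\le\frac{\ln2}2+\int\!\!\int_0^1\Big(\frac{\sqrt{1-u^2}}{1-u^2z^2}-1\Big)\frac{du}{2u^2}\,d\nu(z).
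$$

The inner integral is evaluated from

$$
\int_0^1\frac{\sqrt{1-u^2}-1}{u^2}\,du=1-\frac\pi2,\qquad\int_0^1\frac{z^2\sqrt{1-u^2}}{1-u^2z^2}\,du=\frac\pi2\big(1-\sqrt{1-z^2}\big).
$$

The result is

$$
\Phi(\nu)+\frac\pi4\int\sqrt{1-z^2}\,d\nu\le\frac{1+\ln2}2, \tag{11}
$$

with equality for the arcsine law. So $\Phi(\nu)\ge\frac12\ln2$ forces $L_1(\nu)\le\frac12(1+\frac2\pi)$, and the arcsine law is the maximizer.

Since $\int\sqrt{1-z^2}\,d\nu_W=\operatorname{Tr}W_0^{1/2}W_1^{1/2}$, inequality (8) follows from (6) and (11). The approximating channels of Part 1 show that it is sharp.

*Part 3.* Symmetrize $W$, take $\tau,\omega_0,\omega_1$ from Lemma 1, and restrict them to the support of $\tau$. Let $\Lambda$ have the distribution that Lemma 3 assigns to $(\omega_0,\tau)$. It takes values in $[0,1]$, because $\omega_0\le\tau$.

Since $\omega_1=\tau-\omega_0$, we have $\{\omega_1\le\gamma\tau\}=1-\{\omega_0\le(1-\gamma)\tau\}$ for all but finitely many $\gamma$. The distribution assigned to $(\omega_1,\tau)$ is therefore that of $1-\Lambda$. Lemmas 1 and 3 give

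$$
I(W)=\mathbb E\,h(\Lambda),\qquad e^{-E_0(\rho,W)}\ge\mathbb E\big[\Lambda^{1+\rho}+(1-\Lambda)^{1+\rho}\big].
$$

Jensen's inequality yields $e^{-E_0(\rho,W)}\ge q_\rho(C)$. Every point of the envelope is a convex combination of at most two points of the curve. By (4), the corresponding mixture of pure-state channels attains the bound.

By (3), the BECs trace the chord joining the two ends of the curve. If $\rho\le\rho_0$, Lemma 4 shows that the envelope is this chord. If $\rho>\rho_0$, some point of the curve lies strictly below the chord. The envelope is then strictly below it on all of $(0,\ln2)$. ∎

### C. Extremality for the Pretty Good Measurement

The pretty good measurement on a channel $V$ has error probability

$$
p_e(V)=\operatorname{Tr}V_0(V_0+V_1)^{-1/2}V_1(V_0+V_1)^{-1/2}.
$$

Alrabiah and Guruswami [8, Theorem 1] proved that if $V$ is symmetric and $p_e(V)<\delta$, then binary codes of relative distance $\delta$ have asymptotic rate at most $I(V)$. In their Section 1.1, they ask for the best bound of this form over all finite dimensions.

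**Corollary 3.** For $0<\delta<\frac12$, the infimum of $I(V)$ over symmetric channels with $p_e(V)\le\delta$ equals

$$
\ln2-\max\Big\{\Phi(\nu):\int\sqrt{1-z^2}\,d\nu\ge1-2\delta\Big\}. \tag{12}
$$

It is unchanged if we require $p_e(V)<\delta$, and it is not attained. At $\delta=\frac12-\frac1\pi$ it equals $\frac12\ln2$.

*Proof.* Given $V$, apply Lemma 1 to $\omega_x=V_x/2$. This gives a symmetric channel $W$ with

$$
I(W)=\ln2-I(V),\qquad e^{-E_0(1,W)}=1-p_e(V). \tag{13}
$$

Conversely, given a symmetric $W$, the symmetric channel $V=(\omega_0\oplus\omega_1,\ \omega_1\oplus\omega_0)$ satisfies (13).

By Fact 1, the condition $p_e(V)\le\delta$ becomes $\int\sqrt{1-z^2}\,d\nu_W\ge1-2\delta$. Theorem 1 then shows that $I(V)$ is at least (12). For the converse, mix a maximizer in (12) with a little of $\delta_0$, so that the constraint is strict. Approximate the result by a finitely supported $\nu$ and take $W=F_\nu$.

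Let $C\in(0,\ln2)$ be the maximum in (12). No $\nu$ with $\Phi(\nu)\ge C$ satisfies the constraint strictly, since mixing it with $\delta_1$ would raise $\Phi$ above $C$. An optimal $V$ would therefore give a channel attaining $e_1(C)$, which Part 1 excludes. The last claim follows from the equality case of (11). ∎

**Remark 3.** With [8], this bounds the rate of binary codes of relative distance $\frac12-\frac1\pi$ by half a bit. We recall that the same constant has been reported for the half-rate point of Delsarte's linear program, with a construction using channels on many qubits. We attribute this to A. Salmon (2026) from memory and have not checked it. We claim no priority for that bound on codes, or for the existence of channels approaching that point. See [20] for a discussion of recent improvements of the rate bounds.

### D. Interpretation of the Extremality Results

The table compares channels of capacity half a bit. The last two columns are in nats.

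| Channel | $\operatorname{Tr}W_0^{1/2}W_1^{1/2}$ | Cutoff rate | $E(0^+)$ |
|---|---|---|---|
| BEC | 0.5000 | 0.2877 | 0.3466 |
| Pure-state | 0.6083 | 0.2180 | 0.2485 |
| BSC | 0.6259 | 0.2071 | 0.2343 |
| Arcsine limit | $2/\pi\approx0.6366$ | 0.2005 | $\frac12\ln\frac\pi2\approx0.2258$ |

The departure from the classical picture is greater at low capacity. For the BSC, $E_0(1)/C\to\frac12$ as $C\to0$. For the pure-state channel, (4) shows that this ratio tends to zero. Hence $e_1(C)/C\to0$.

## IV. Conclusions

For binary-input channels with finite-dimensional quantum outputs and uniform input, we have found the exact range of the capacity given the Nussbaum–Szkoła law. Classical channels lie at one end of this range and free-fermion channels at the other. This determines the joint range of the capacity with $E_0(1)$ and with $E_0(2)$, and the optimum of the criterion in [8]. We have also found the largest $E_0(\rho)$ at a given capacity for every $\rho>0$.

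We have not determined the smallest $E_0(\rho)$ for $\rho\notin\{1,2\}$. In particular, the least reliable channel at rates close to capacity is still unknown. Negative $\rho$ and optimized inputs for asymmetric channels are not treated.

## Appendices

### Appendix I

*Proof of Lemma 2.* Fix $u\in(0,1)$ and put $A_\theta=\sigma+\theta\Delta$, which is positive definite for $|\theta|\le1$. On matrices, with the inner product $\langle X,Y\rangle=\operatorname{Tr}X^*Y$, define the positive definite operator

$$
\mathcal K_\theta Y=\frac{1+u}2A_\theta Y+\frac{1-u}2YA_{-\theta}.
$$

It is affine in $\theta$. Write $\mathcal K_\theta=\mathcal M+\theta\mathcal N$, and note that $\mathcal M1=\sigma$ and $\mathcal N1=u\Delta$.

Let $A_\theta=\sum_ia_i|e_i\rangle\langle e_i|$. Then $A_{-\theta}$ has eigenvectors $f_j=Ue_j$ with eigenvalues $a_j$. Put $z_{ij}=(a_i-a_j)/(a_i+a_j)$. The matrix $|e_i\rangle\langle f_j|$ is an eigenvector of $\mathcal K_\theta$ with eigenvalue $\frac{a_i+a_j}2(1+uz_{ij})$. The coefficient of $\sigma$ along it is $\frac{a_i+a_j}2\langle e_i|U|e_j\rangle$. Hence

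$$
\mathcal K_\theta^{-1}\sigma=\Big(\sum_{i,j}\frac{\langle e_i|U|e_j\rangle}{1+uz_{ij}}\,|e_i\rangle\langle e_j|\Big)U. \tag{14}
$$

Take the inner product with $\sigma$ and average the terms $(i,j)$ and $(j,i)$. This gives

$$
G_\theta(u)=\langle\sigma,\mathcal K_\theta^{-1}\sigma\rangle. \tag{15}
$$

By the Cauchy–Schwarz inequality, $1/G_\theta(u)$ is the minimum of $\langle Y,\mathcal K_\theta Y\rangle$ subject to $\operatorname{Tr}\sigma Y=1$. For $\theta\ne0$, write $Y=1-\theta uX$ with $\operatorname{Tr}\sigma X=0$. Using $\mathcal K_\theta1=\sigma+\theta u\Delta$ and $\operatorname{Tr}\Delta=0$, we obtain

$$
1-\frac1{G_\theta(u)}=\theta^2u^2k(\theta),\qquad k(\theta)=\sup_{\operatorname{Tr}\sigma X=0}\big\{2\operatorname{Re}\operatorname{Tr}\Delta X-\langle X,\mathcal K_\theta X\rangle\big\}.
$$

The function $k$ is a supremum of affine functions of $\theta$, so it is convex on $[-1,1]$. Exchanging the two outputs does not change the law of a channel, so $k(-1)=k(1)$. Therefore $k(\theta)\le k(1)$, which is (9). The case $\theta=0$ is trivial.

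Now let $W=F_\nu$ with all $z_k<1$, and put $Y=\mathcal K_1^{-1}\sigma$. By (5) and (14), $Y=TU$, where

$$
T=\sum_k\sqrt{w_k}\Big(\frac{c_k}{1+uz_k}+\frac{c_k^*}{1-uz_k}\Big).
$$

The anticommutation relations give $Y+UYU=TU+UT=2a\cdot1$, with $a=G_\nu(u)$. Thus $Y=a\cdot1+Y_o$, where $UY_oU=-Y_o$.

Conjugation by $U$ fixes $\sigma$, commutes with $\mathcal M$ and anticommutes with $\mathcal N$. The even and odd parts of the equation $\mathcal K_1Y=\sigma$ are therefore

$$
a\sigma+\mathcal NY_o=\sigma,\qquad\mathcal MY_o+a\,\mathcal N1=0 .
$$

It follows that $\mathcal K_\theta(a\cdot1+\theta Y_o)=\big(a+\theta^2(1-a)\big)\sigma$. Since $\operatorname{Tr}\sigma Y_o=0$, equation (15) gives

$$
G_\theta(u)=\frac a{a+\theta^2(1-a)} .
$$

This is equality in (9). ∎

### Appendix II

*Proof of Lemma 4.* The function $\rho(1+\rho)\ln2-2^\rho+1$ vanishes with its first derivative at $0$. It is convex and then concave, and it tends to $-\infty$. So it has one positive root $\rho_0$, and for $\rho>0$ it is nonnegative exactly when $\rho\le\rho_0$.

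Put $p=1+\rho$, $c=(2^\rho-1)/\ln2$ and $x=|2\lambda-1|$. After multiplication by $2^\rho$, the claimed inequality becomes

$$
d(x):=\frac{(1+x)^p+(1-x)^p}2-1-c\,\psi(x)\ge0 .
$$

We have $d(0)=d'(0)=d(1)=0$. With $x=\tanh y$ and $m=|p-2|$,

$$
(1-x^2)\,d''(x)=p(p-1)\,r(y)-c,\qquad r(y)=\frac{\cosh my}{\cosh^py}.
$$

If $\rho>\rho_0$, then $d''(0)=p(p-1)-c<0$, and $d$ is negative near $0$.

Suppose that $\rho\le\rho_0$, so that $d''(0)\ge0$. We have $(\ln r)'=m\tanh my-p\tanh y$. This is negative when $m\le1$. When $m>1$, the ratio $\tanh my/\tanh y$ decreases to $1$, and $m<p$. So $r$ either decreases, or increases and then decreases. In both cases $r(y)\to0$ as $y\to\infty$.

Consequently, $d$ is convex on an interval $[0,x_0]$ and concave on $[x_0,1]$. It is nonnegative on the first interval because $d(0)=d'(0)=0$. It is nonnegative on the second because it is nonnegative at both ends. ∎
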